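\documentclass[11pt, letterpaper]{article}
\usepackage[margin=.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\hJ}{\hat J}

\title{\textsc{Label-Free Information Costs\\ and the Shannon Limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the Shannon model of rational inattention as a limit, without assuming a functional form for the cost of information. The decision maker chooses one experiment for many independent decisions, among them a growing number of copies of a background task. Her cost is \emph{label-free}: permuting equally likely states, signal by signal, does not raise it. This covers $\alpha$-mutual information, Csisz\'ar information, Tsallis costs, and all symmetric posterior separable costs. For every such cost her background choice frequencies approach the closed family of logit rules with fixed effects, corner cases included. Suppose these frequencies converge to a nonrandom interior limit and background payoff differences do not lie on a lattice. Then her behavior in any other single task converges to the set of Shannon solutions, at a price of information set by the background. The task may have any prior if the cost is also invariant, and must have a uniform prior otherwise. Under $\alpha$-mutual information with $\alpha>1$ the limit does not depend on $\alpha$, and arc attention elasticities tend to one. Invariance alone does not give these conclusions.
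\end{abstract}

\setlength{\parindent}{0pt}
\setlength\parskip{8pt}

\newpage
\section{Introduction}

Mutual information is the standard cost of attention \citep{sims2003}, and it makes a sharp prediction about incentives: log posterior odds move one for one with payoff differences, measured in units of the price of information. Subjects in experiments respond less than this \citep{dean2023}, and the prediction is commonly regarded as a by-product of a convenient functional form.

Several families of costs have been designed to relax it. \cite{csaba2021} calls the response of posterior odds the \emph{attention elasticity} and shows that $\alpha$-mutual information frees this elasticity while preserving invariance. \cite*{bloedel2025} obtain a wide range of responses from Csisz\'ar information and the larger class of $f$-information costs, and \cite{ui2026} develops and estimates a power family. Tsallis entropy serves the same purpose among posterior separable costs \citep*{caplin2022}. In each case the elasticity is computed for a decision maker (DM) who has one problem on her mind.

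In this paper we ask what these models predict when she has many. We find that the functional form of the cost drops out and the Shannon model returns. Our main assumption is a symmetry that the above families share (for $f$-information, when $f$ is symmetric). A cost is \emph{label-free} if it does not rise when each posterior is replaced by a permutation of itself among equally likely states. We assume no convexity, smoothness, Blackwell monotonicity, posterior separability, or additivity, and the cost may change arbitrarily with the size of the problem.

The DM chooses a single experiment for a focal task, $n$ copies of a background task, and any other independent decisions. Theorem \ref{thm: freq} concerns the background. Under any label-free cost her realized choice frequencies become approximately logit, with action fixed effects and a possibly random price of information, which may be zero or infinite. They approach solutions of the Shannon model itself if they converge to a nonrandom limit, or if the cost is an information radius built from any divergence.

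Theorem \ref{thm: focal}, our main result, concerns the focal task. Suppose that the background frequencies converge to a nonrandom limit strictly between ignorance and full information, and that the relevant background payoff differences do not lie on a lattice. Then behavior in the focal task converges to the set of Shannon solutions. This restricts unconditional choice probabilities as well as posteriors. The focal payoffs are arbitrary, and so is the focal prior if the cost is invariant; otherwise we need a uniform prior. All that remains of the cost function is one number, the price of information, which can be read off the background frequencies. For $\alpha$-mutual information with $\alpha>1$ we verify the hypothesis on frequencies and find that the price does not depend on $\alpha$.

The reason lies in counting. A label-free cost charges for how many states a signal leaves plausible, but not for which ones. The DM therefore makes plausible the states in which her actions pay most in total. The number of background states that reach a given payoff falls exponentially in that payoff. A unit of payoff in the focal task thus multiplies the number of qualifying states by a constant, and this is the logit formula.

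The closest earlier results come from coding theory. When the number of messages or the capacity of a channel is fixed, mutual information governs average performance over many independent problems \citep{shannon1959, weissman2005}. This motivated \cite{sims2003}, and \cite{letreust2019} obtain mutual information as a shadow cost of persuasion in the same way. Those results assume a communication technology and describe averages. We allow any label-free cost, and we describe a single task whose share of the total payoff vanishes. Axiomatic foundations take a different route. \cite{caplin2022} single out the Shannon model by invariance within the uniformly posterior separable class. \cite*{sandomirskiy2026} characterize random coefficients logit by requiring that unrelated decisions do not affect choice. We impose neither posterior separability nor that requirement, and in our setting the unrelated decisions are what changes behavior.

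Two ideas in the proofs are borrowed from statistical mechanics. One is that a distribution must be exponential if no permutation improves on many independent copies of it \citep{lenard1978, pusz1978}. The other is the conditional limit theorem, by which a small part of a large constrained system has an exponential distribution \citep{vancampenhout1981, csiszar1984}. In our problem the posteriors need not be products, the actions are chosen along with them, and every rearrangement has to average back to the prior exactly.

Section \ref{sec: model} sets up the model and section \ref{sec: labelfree} defines label-free costs. Sections \ref{sec: freq} and \ref{sec: focal} state the two theorems. Section \ref{sec: families} applies them to $\alpha$-mutual information and Csisz\'ar information. Section \ref{sec: examples} gives examples in which a hypothesis is dropped and the conclusion fails, and section \ref{sec: conclusion} concludes. The longer proofs are in the appendix.

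\section{Decision Problems and the Shannon Benchmark}
\label{sec: model}

A decision problem $D=(\Omega,\mu,A,u)$ has a finite set of states $\Omega$, a full-support prior $\mu$, a finite set of actions $A$, and payoffs $u(a,\omega)$. A \emph{strategy} is an experiment $P\colon\Omega\to\Delta(S)$, with $S$ finite, together with an action for each signal. We write $\mu P$ for the joint law of state and signal. A cost function assigns a value $K(P,\mu)\in[0,\infty]$ to every experiment and prior on every finite state space. The DM maximizes expected payoff minus cost. A strategy is \emph{$\varepsilon$-optimal} if its cost is finite and no strategy improves on it by more than $\varepsilon$.

A \emph{choice distribution} $J$ is a joint law of state and action. We write $U(J)$ for its expected payoff in the problem to which it belongs, and $I(J)$ for its mutual information. A \emph{Shannon solution at price} $\kappa\in(0,\infty)$ maximizes $U(J)-\kappa I(J)$ among choice distributions whose state marginal is the prior. The maximum is denoted $V_\kappa(D)$. By \cite{matejka2015}, a Shannon solution with action marginal $q$ satisfies
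\begin{equation}
J(\omega,a)=\mu(\omega)\,q(a)\exp\left(\frac{u(a,\omega)-\lambda(\omega)}{\kappa}\right)
\label{eq: logit}
\end{equation}
for some function $\lambda$. The marginal $q$ maximizes $\sum_\omega\mu(\omega)\log\sum_a q(a)e^{u(a,\omega)/\kappa}$, and this determines the consideration set \citep*{caplin2019}.

Let $\gamma^a$ be the law of the state given action $a$. For two actions that are both used, \eqref{eq: logit} gives
\begin{equation}
\log\frac{\gamma^a(\omega)}{\gamma^b(\omega)}=\frac{u(a,\omega)-u(b,\omega)}{\kappa}.
\label{eq: ilr}
\end{equation}
The attention elasticity of \cite{csaba2021} is the derivative of the left side with respect to $u(a,\omega)/\kappa$. We call the corresponding difference quotient the \emph{arc elasticity}. Both equal one in the Shannon model.

\section{Label-Free Information Costs}
\label{sec: labelfree}

Let $(\omega,s)$ have law $\mu P$. Draw $z$ from a finite set with probabilities $\rho(z\mid s)$, independently of $\omega$ given $s$. For each $(s,z)$ let $\sigma_{s,z}$ be a permutation of $\Omega$ that preserves $\mu$. If $\sigma_{s,z}(\omega)$ again has law $\mu$, then the state $\sigma_{s,z}(\omega)$ and the signal $(s,z)$ define an experiment $P'$, with
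\begin{equation}
P'\big(s,z\mid\sigma_{s,z}(\omega)\big)=\rho(z\mid s)P(s\mid\omega).
\label{eq: relabel}
\end{equation}
We call $P'$ a \emph{relabeling} of $P$. Its posteriors are exactly as concentrated as those of $P$, but they may be concentrated on other states.

\begin{definition}[Label-free cost]
A cost function is label-free if $K(P',\mu)\le K(P,\mu)$ whenever $P'$ is a relabeling of $P$.
\end{definition}

A \emph{divergence} is any function $d(\cdot\Vert\cdot)\in[0,\infty]$ of two distributions on a common finite set that does not increase when one Markov kernel is applied to both. The associated \emph{information radius} is
\begin{equation}
K(P,\mu)=\inf_{r\in\Delta(S)}d(\mu P\Vert\mu\otimes r).
\label{eq: radius}
\end{equation}
The R\'enyi divergence of order $\alpha$ gives the $\alpha$-mutual information of \cite{sibson1969},
\begin{equation}
I_\alpha(P,\mu)=\frac{\alpha}{\alpha-1}\log\sum_s\Big(\sum_\omega\mu(\omega)P(s\mid\omega)^\alpha\Big)^{1/\alpha},
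\label{eq: sibson}
\end{equation}
with $I_1$ equal to mutual information. A $\phi$-divergence gives Csisz\'ar information. The $f$-information of \cite{bloedel2025} is $\inf_r\sum_s r(s)f_\mu\big(P(s\mid\cdot)/r(s)\big)$ for a convex function $f_\mu$ of a vector indexed by states. Call such a function \emph{symmetric} if it is unchanged by permutations of states that preserve $\mu$.

\begin{proposition}
\label{prop: class}
The following costs are label-free:
\begin{enumerate}[label=(\roman*), nosep]
\item posterior separable costs $\E[\varphi_\mu(\gamma^s)]$ with $\varphi_\mu$ symmetric, such as the Tsallis costs;
\item $f$-information costs with $f_\mu$ symmetric;
\item all information radii;
\item nondecreasing functions of finitely many label-free costs, including capacity constraints.
\end{enumerate}
\end{proposition}

Proof. By \eqref{eq: relabel} the signal $(s,z)$ has probability $\Pr(s)\rho(z\mid s)$, and its posterior is a permutation of $\gamma^s$. This gives (i). Given $r$, put $r'(s,z)=r(s)\rho(z\mid s)$. The vector $P'(s,z\mid\cdot)/r'(s,z)$ is a permutation of $P(s\mid\cdot)/r(s)$, which gives (ii). The kernel from $(\omega,s)$ to $(\sigma_{s,z}(\omega),s,z)$ sends $\mu P$ to $\mu P'$ and $\mu\otimes r$ to $\mu\otimes r'$, which gives (iii). Part (iv) is immediate. \qed

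We use invariance in its kernel form, which says that splitting states leaves the cost unchanged and merging states does not raise it.

\begin{definition}[Invariance]
A cost function is invariant if the following holds. Whenever a new state $\omega'$ is drawn from $\omega$ by a Markov kernel, independently of the signal given $\omega$, the induced experiment about $\omega'$ costs no more than the original one.
\end{definition}

Information radii are invariant, by the defining property of a divergence. Tsallis costs are label-free but in general not invariant. Section \ref{sec: examples} contains a cost that is invariant but not label-free.

\section{Choice Frequencies in Large Problems}
\label{sec: freq}

For two problems, $D\oplus D'$ denotes the problem in which the two states are independent, the DM takes one action in each, and payoffs add. We study
\begin{equation}
D\oplus\underbrace{B\oplus\cdots\oplus B}_{n\text{ copies}}\oplus\,E_n
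\qquad\text{with cost function } K_n.
\label{eq: env}
\end{equation}
The \emph{focal task} $D=(\Omega,\mu,A,u)$ and the \emph{background task} $B=(\Theta,\nu,C,v)$ are fixed. The task $B$ may itself be a sum of different tasks. The problem $E_n$ is arbitrary and stands for everything else that the DM decides. The cost applies to one experiment about the whole state. Limits are taken as $n\to\infty$, and all results also hold along subsequences.

Let $\bt\in\Theta^n$ and $\bc\in C^n$ be the background states and actions. The \emph{background frequencies} are the random choice distribution
\[
\hJ_n(\theta,c)=\tfrac1n\,\#\{i:\theta_i=\theta,\ c_i=c\}.
\]
These are the state-dependent choice data that an observer would collect from this DM.

To describe their limits, define for the task $B$
\begin{equation}
X(\nu',q,R)=\max\{U(J): J\text{ has marginals }\nu'\text{ and }q,\ I(J)\le R\}.
\end{equation}
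Let $X(\nu',R)=\max_qX(\nu',q,R)$ and $X(R)=X(\nu,R)$. The last function is the inverse of the Shannon utility cost curve of \cite*{caplin2020}. It rises from the uninformed payoff $U^{\min}=X(0)$ to the full-information payoff $U^{\max}$. A choice distribution $J$ with marginals $\nu$ and $q$ is \emph{conditionally efficient} if $U(J)=X(\nu,q,I(J))$, and \emph{Shannon efficient} if $U(J)=X(I(J))$.

These are familiar objects. Each version of $X$ is concave and nondecreasing in $R$, because mutual information is convex when the state marginal is fixed. If $I(J)>0$, there is therefore a supergradient $\kappa\in[0,\infty)$ at $I(J)$, and an efficient $J$ maximizes $U-\kappa I$ over the relevant set. We read the case $I(J)=0$ as $\kappa=\infty$. Thus the Shannon efficient distributions are the Shannon solutions at prices $\kappa\in[0,\infty]$. A conditionally efficient distribution with $0<\kappa<\infty$ minimizes relative entropy from $e^{v/\kappa}\nu\otimes q$ subject to its marginals. By \cite{csiszar1975} it is a logit rule with action fixed effects $\eta$:
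\begin{equation}
J(\theta,c)=\nu(\theta)\,q(c)\exp\left(\frac{v(c,\theta)-\lambda(\theta)-\eta(c)}{\kappa}\right).
\label{eq: fixed}
\end{equation}

\begin{theorem}
\label{thm: freq}
Let each $K_n$ be label-free, and take any $o(n)$-optimal strategies in \eqref{eq: env}.
\begin{enumerate}[label=(\roman*), nosep]
\item The distance from $\hJ_n$ to the set of conditionally efficient distributions tends to zero in probability.
\item If $\hJ_n$ converges in probability to a nonrandom $J^*$, then $J^*$ is Shannon efficient.
\item If each $K_n$ is an information radius, then the distance from $\hJ_n$ to the set of Shannon efficient distributions tends to zero in probability.
\end{enumerate}
\end{theorem}

Proof. Appendix \ref{app: freq}.

The sequences $K_n$ and $E_n$ are arbitrary. Hence the number of copies needed to reach a given accuracy in (i), under an optimal strategy, depends on $B$ alone.

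As an illustration, let $B_h$ be the task of guessing a fair coin for a prize $h$, and let $B=B_h\oplus B_{h'}$. Under a Shannon solution the log odds of a correct guess are $h/\kappa$ and $h'/\kappa$. By (iii), whichever divergence defines the cost, the DM's realized log odds at the two prizes are asymptotically in the ratio $h:h'$, unless she is close to chance or to perfection. The divergence can affect the level of attention and how random that level is. It cannot affect how attention is divided between the two prizes.

\section{Attention Elasticities against a Large Background}
\label{sec: focal}

Theorem \ref{thm: freq} compares payoffs of order $n$, so it says nothing about any one task. Attention elasticities concern a change in a single payoff of a single task. To determine them we need to compare strategies with an error that tends to zero.

A choice distribution $J^*$ for $B$ is \emph{interior} if $U^{\min}<U(J^*)<U^{\max}$. It is \emph{non-lattice} if the numbers
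\begin{equation}
v(c,\theta)-v(c',\theta)-v(c,\theta')+v(c',\theta'),
\label{eq: cross}
\end{equation}
for $\theta,\theta'\in\Theta$ and actions $c,c'$ used by $J^*$, are not all integer multiples of one real number. An interior distribution uses at least two actions. So if $|\Theta|\ge3$, then for almost every $v$ all interior distributions are non-lattice.

\begin{theorem}
\label{thm: focal}
Let each $K_n$ be label-free. Suppose that $\mu$ is uniform or that each $K_n$ is also invariant. Take $o(1)$-optimal strategies in \eqref{eq: env} whose background frequencies converge in probability to a nonrandom, interior, non-lattice $J^*$. Then $J^*$ is a Shannon solution of $B$ at a unique price $\kappa\in(0,\infty)$, and every limit point of the choice distributions in the focal task is a Shannon solution of $D$ at the same price $\kappa$.
\end{theorem}

Proof. Appendix \ref{app: focal}.

The focal task need not resemble the background in its states, actions, or stakes. No fixed effects appear in the limit. In particular, an action that belongs to no Shannon consideration set is chosen with vanishing probability. The convergence hypothesis is a law of large numbers for the DM's choices, of the kind that is used whenever choice probabilities are estimated from frequencies.

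\begin{corollary}
\label{cor: elast}
Under the hypotheses of theorem \ref{thm: focal}, let $a$ and $b$ be focal actions whose probabilities stay bounded away from zero. Then for every $\omega$,
\[
\log\frac{\gamma_n^a(\omega)}{\gamma_n^b(\omega)}\longrightarrow\frac{u(a,\omega)-u(b,\omega)}{\kappa}.
\]
If these hypotheses hold with the same $J^*$ at two values of $u(a,\omega)$, the arc elasticity between them tends to one.
\end{corollary}

Proof. Every subsequence of the focal choice distributions has a further subsequence converging to a Shannon solution that uses $a$ and $b$. That solution satisfies \eqref{eq: ilr}. \qed

We make no claim about the convergence of derivatives.

The proof of theorem \ref{thm: focal} holds the cost fixed and measures attention in forgone background payoff. Given the DM's experiment, let $F_0$ be the background payoff she would earn if she relabeled it so as to ignore the focal task. We show that a focal choice distribution $Q$ leaves her with a background payoff of at most
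\[
F_0-\kappa I(Q)+o(1).
\]
We also show that relabelings come arbitrarily close to this bound for every $Q$. Mutual information is therefore the opportunity cost of attending to the focal task, whatever the direct cost may be.

\section{\texorpdfstring{$\alpha$}{alpha}-Mutual Information and Csisz\'ar Information}
\label{sec: families}

We now examine the convergence hypothesis for two families of costs. In this section $E_n$ is absent. Both families are information radii, so they are label-free and invariant, and the focal prior is unrestricted.

\subsection{\texorpdfstring{$\alpha$}{alpha}-Mutual Information}

\begin{proposition}
\label{prop: alpha}
Let $K_n=\kappa I_\alpha$ with $\kappa>0$, and take any $o(1)$-optimal strategies.
\begin{enumerate}[label=(\roman*), nosep]
\item Let $\alpha\ge1$, and suppose that $B$ has a unique Shannon solution $J^*$ at price $\kappa$. Then $\hJ_n\to J^*$ in probability. If $J^*$ is non-lattice, then for every focal task $D$, every limit point of the focal choice distributions is a Shannon solution of $D$ at price $\kappa$.
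\item Let $0<\alpha<1$. Then $U(\hJ_n)\to U^{\max}$ in probability.
\end{enumerate}
\end{proposition}

Proof. Appendix \ref{app: families}.

The background $B=B_1\oplus B_{\sqrt2}$ meets the conditions of (i) at every price. Its matrix $(e^{v(c,\theta)/\kappa})$ is a tensor product of invertible matrices, so the optimal $q$ is unique, and by symmetry it is uniform.

\cite{csaba2021} shows that in an isolated task with $\alpha>1$ the elasticity varies with the stakes, and that high enough stakes lead the DM to learn events with certainty. Against the background just described both features disappear as $n$ grows. Arc elasticities tend to one, and by \eqref{eq: logit} the limiting posteriors have full support at any fixed stakes. For $\alpha<1$ the friction in the background disappears altogether.

\subsection{Csisz\'ar Information}

Let $K_n$ be the radius \eqref{eq: radius} of the divergence $d(p\Vert r)=\sum r\,\phi_n(p/r)$, with the usual limits at zero. Here $\phi_n\colon(0,\infty)\to[0,\infty)$ is convex and $\phi_n(1)=0$. We assume that $\phi_n(t)=o(n)$ for each $t\in(0,1)$, which holds whenever $\phi_n$ does not depend on $n$. Write $\pi B$ for the task $B$ with payoffs multiplied by $\pi>0$.

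\begin{proposition}
\label{prop: csiszar}
Every subsequence of $n$ has a further subsequence along which the following holds for all but countably many $\pi$. There is a constant to which $U(\hJ_n)$ converges in probability, for every focal task and all $o(n)$-optimal strategies with background $\pi B$. If only one Shannon efficient distribution has this payoff, then $\hJ_n$ converges to it in probability.
\end{proposition}

Proof. Appendix \ref{app: families}.

In this sense, persistent randomness in average performance is exceptional for Csisz\'ar information. The limit may, however, be $U^{\min}$ or $U^{\max}$, and theorem \ref{thm: focal} is silent at those corners.

\section{The Role of the Assumptions}
\label{sec: examples}

In each of the following examples the cost is zero on a set of feasible experiments and infinite elsewhere, and $E_n$ is absent.

\textbf{Invariance cannot replace label-freeness.} Call an experiment feasible if no function of the state has correlation above $1/2$ with a function of the signal. This cost is invariant. It limits the accuracy in every coin-guessing task to $3/4$. Independent signals attain this bound in all tasks at once, because the maximal correlation of independent pairs is the largest of their maximal correlations \citep{witsenhausen1975}. With $B=B_1\oplus B_{\sqrt2}$ the frequencies converge to an interior, non-lattice limit. The limit has the same accuracy at both prizes, contrary to \eqref{eq: fixed}. The accuracy in a focal task $B_h$ does not depend on $h$.

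\textbf{Fixed effects can occur.} Call an experiment feasible if every posterior is at least half the prior, state by state. This cost is label-free. Let $B$ be $B_1$ with an added safe action that pays $0.6$. No feasible strategy earns more than $3/4$ per task. The DM earns this by following a signal that is the true state with probability $1/2$ and an independent draw otherwise. In the second event she guesses at random and earns about $1/2$ per task, which is below $U^{\min}=0.6$. So theorem \ref{thm: freq}(i) cannot be strengthened to Shannon efficiency.

\textbf{The price can remain random.} Call an experiment feasible if $P(s\mid\omega)\ge r(s)/2$ for some $r\in\Delta(S)$ and all $s,\omega$. This is an information radius. It is optimal to learn everything with probability $1/2$ and nothing otherwise, so the realized price is $0$ or $\infty$. The accuracy in a focal task $B_h$ is $3/4$ for every $h$. So the convergence hypothesis of theorem \ref{thm: focal} cannot be dropped.

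\textbf{Lattice payoffs can block the response.} Fix $R_0\in(0,\log2)$, and call an experiment feasible if no posterior exceeds $e^{nR_0}$ times the prior. Let $B=B_1$ and $D=B_h$ with $0<h<1$. Given her guesses, the DM's best posterior fills the states in decreasing order of total payoff. Using this posterior for a uniformly drawn profile of guesses, with ties treated symmetrically, averages to the prior and is therefore optimal. The frequencies converge to the Shannon efficient distribution with mutual information $R_0$. But the order of the states is the same for all $h\in(0,1)$. One strategy is optimal for all these prizes, and the arc elasticity is zero.

\section{Conclusion}
\label{sec: conclusion}

Unit attention elasticity does not require an entropy-based cost. It emerges from any label-free cost once attention is shared with a large background on which performance is stable, interior, and non-lattice, provided that the focal prior is uniform or the cost is invariant. Within these conditions, changing the curvature of the cost changes only the price of information. A departure from the Shannon model that persists in large problems must come from a failure of one of the conditions. Perceptual differences among states, separate budgeting of attention for each task, and aggregate fluctuations in attention are three natural candidates.

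\appendix

\section{Sorting and Counting}
\label{app: tools}

Throughout this appendix the focal prior $\mu$ is uniform. We write $v_n(\bc,\bt)=\sum_iv(c_i,\theta_i)$, and $\hJ$ for the empirical distribution of $(\bt,\bc)$, so that $v_n(\bc,\bt)=nU(\hJ)$. Empirical distributions of sequences of length $n$ are called \emph{types}, and $q_\bc$ is the type of $\bc$. The norm $\|\cdot\|$ of a payoff function is its largest absolute value.

\subsection{Blocks, Layers, and Sorting}

A \emph{block} is a set of states $\Omega\times T\times\{e\}$, where $T$ consists of all $\bt\in\Theta^n$ of one type $\nu_T$, and $e$ is a state of $E_n$. The prior is constant on each block. For the block containing the true state, $\nu_T\to\nu$ in probability.

Fix a strategy. For a given signal $s$, the joint probability of a state and $s$ is a nonnegative function on each block. It is therefore a positive combination of the indicators of its upper level sets, which are nested. We call these sets \emph{layers}. Choosing a term of this combination defines a random layer $L$ such that
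\begin{equation}
\text{given $(s,L)$, the state is uniformly distributed on $L$.}
\label{eq: layer}
\end{equation}
The \emph{rate} of a nonempty subset $L$ of a block is $R=\frac1n\log\big(|\Omega||T|/|L|\big)$.

For $x\in\mathbb R^\Omega$ and $\bc\in C^n$, list the points of a block in decreasing order of $x(\omega)+v_n(\bc,\bt)$, breaking ties by a fixed rule. For a nonempty subset $L$ of the block, call the first $|L|$ points the \emph{top set}. Define
\begin{align*}
F(x,\bc,L)&=\text{the average of $x(\omega)+v_n(\bc,\bt)$ over the top set},\\
G(x,\bc,L)&=\text{the law of $\omega$ under the uniform distribution on the top set}.
\end{align*}
The number $F$ is the largest such average over subsets of size $|L|$. Hence $F$ is convex in $x$, the vector $G$ is a subgradient, and $|F(x,\bc,L)-F(0,\bc,L)|\le\|x\|$.

We modify the strategy as follows. For each signal $s$:
\begin{enumerate}[nosep]
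\item Choose new actions $a'$ and $\bc'$, possibly at random. Keep the action in $E_n$.
\item For each block choose, possibly at random, one of two moves. The \emph{$x$-move} is a permutation of the block that carries every layer of $s$ to its top set for $(x,\bc')$. It exists because the layers are nested. The \emph{neutral move} is the $0$-move followed by a uniformly random permutation of $\Omega$.
\item Apply one uniformly random permutation of the $n$ background tasks to both $\bt$ and $\bc'$.
\end{enumerate}
All random choices have finite range, are independent of the state and of $L$ given $s$, and are recorded in the new signal.

\begin{lemma}
\label{lem: sort}
Suppose that the new focal state is uniform conditional on each block. Then the modification is a strategy whose experiment is a relabeling of the original, and the payoff in $E_n$ is unchanged. Conditional on $s$, $L$, $a'$, $\bc'$ and the use of the $x$-move on the block of $L$, the focal state has law $G=G(x,\bc',L)$ and the expected background payoff is $F(x,\bc',L)-\langle G,x\rangle$. Under the neutral move these are $\mu$ and $F(0,\bc',L)$.
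\end{lemma}

Proof. All the permutations map each block to itself. They therefore preserve the prior, the probability of each block, and $e$. After step 3, $\bt$ is uniform on $T$ given the block and the focal state. By hypothesis the new state is then uniform on each block, so its law is the prior. Step 3 does not change payoffs, and the formulas follow from \eqref{eq: layer}. \qed

With a label-free cost, such a modification cannot raise the expected payoff of an $\varepsilon$-optimal strategy by more than $\varepsilon$.

\subsection{Counting}

We use two standard facts \citep[Section 11.1]{cover2006}. The number of types is polynomial in $n$. If $J$ is a type with marginals $\nu_T$ and $q_\bc$, then
\begin{equation}
\#\{\bt\in T:\hJ=J\}=\frac{\prod_c(nq_\bc(c))!}{\prod_{\theta,c}(nJ(\theta,c))!}=|T|\,e^{-nI(J)+O(\log n)},
\label{eq: types}
\end{equation}
uniformly in $T$, $\bc$, and $J$.

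We also need to adjust marginals. Let $J$ have marginals $(\nu_1,q_1)$ and let $(\nu_2,q_2)$ be given. Multiply each positive entry of $J$ by $\min\{1,\nu_2(\theta)/\nu_1(\theta)\}\min\{1,q_2(c)/q_1(c)\}$, and then fill the row and column deficits. The result has marginals $(\nu_2,q_2)$, and its $\ell^1$ distance from $J$ is at most $2\|\nu_1-\nu_2\|_1+2\|q_1-q_2\|_1$. If $\nu_2$ and $q_2$ are types, we can round the entries down to multiples of $1/n$ before filling. This produces a type, at an additional distance $O(1/n)$. We call this operation \emph{rounding}.

It follows that $X(\nu',q,R)$ is continuous. Upper semicontinuity holds by compactness. For lower semicontinuity at $R>0$, mix a maximizer slightly with the product of its marginals, so that $I<R$, and then adjust the marginals. At $R=0$ use the product of the marginals. Since $X$ is constant in $R$ for $R\ge\log|\Theta|$, it is uniformly continuous.

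\begin{lemma}
\label{lem: count}
Fix $\varepsilon>0$ and $H\ge1$. For all large $n$ the following hold for every block, every $\bc$, and every nonempty subset $L$ of the block, with rate $R$.
\begin{enumerate}[label=(\roman*), nosep]
\item At most a fraction $\varepsilon$ of the points of $L$ have $I(\hJ)>R+\varepsilon$.
\item If $R>\varepsilon$, at least $H|L|$ points of the block have $U(\hJ)\ge X(\nu_T,q_\bc,R-\varepsilon)-\varepsilon$.
\end{enumerate}
Consequently $F(0,\bc,L)\ge nX(\nu_T,q_\bc,R)-o(n)$, uniformly.
\end{lemma}

Proof. By \eqref{eq: types}, at most $|L|e^{-n\varepsilon+O(\log n)}$ points of the block have $I(\hJ)>R+\varepsilon$. This proves (i). For (ii), round a maximizer for $X(\nu_T,q_\bc,R-\varepsilon)$ to a type $J$ with the same marginals. For large $n$ the payoff falls by at most $\varepsilon$, and $I(J)\le R-\varepsilon/2$ by uniform continuity of $I$. By \eqref{eq: types}, at least $|L|e^{n\varepsilon/2-O(\log n)}$ points have type $J$.

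For the last claim, use (ii) when $R>\varepsilon$. When $R\le\varepsilon$, the average over the top set is at least the average over the block, which is $nX(\nu_T,q_\bc,0)$. Now use uniform continuity of $X$ and let $\varepsilon\to0$. \qed

\section{Proof of Theorem \ref{thm: freq}}
\label{app: freq}

We may merge $D$ into $E_n$ and take the focal task to be trivial. For later use, we prove (i) and (ii) with any focal task that has a uniform prior. Let $R$ be the rate of the random layer $L$.

\textbf{Part (i).} Let $\bc'$ be any function of the signal, keep the focal action, and use the neutral move on every block. Lemma \ref{lem: sort} applies, and the focal payoff changes by $O(1)$. By $o(n)$-optimality and lemma \ref{lem: count},
\begin{equation}
\E\,X(\nu_T,q_{\bc'},R)\le\E\,U(\hJ_n)+o(1).
\label{eq: dev}
\end{equation}
By \eqref{eq: layer} and lemma \ref{lem: count}(i),
\begin{equation}
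\big(I(\hJ_n)-R\big)^+\to0\quad\text{in probability.}
\label{eq: IR}
\end{equation}
The definition of $X$ and its uniform continuity now give
\[
U(\hJ_n)\le X\big(\nu_T,q_\bc,I(\hJ_n)\big)\le X(\nu_T,q_\bc,R)+\xi_n,
\]
where $\xi_n\ge0$ and $\E\xi_n\to0$. By \eqref{eq: dev} with $\bc'=\bc$, the expectations of the two ends differ by $o(1)$. Hence
\begin{equation}
X\big(\nu_T,q_\bc,I(\hJ_n)\big)-U(\hJ_n)\to0
\quad\text{and}\quad
X(\nu_T,q_\bc,R)-U(\hJ_n)\to0
\label{eq: gaps}
\end{equation}
in probability. For $J$ with marginals $(\nu_J,q_J)$, the function $\|\nu_J-\nu\|_1+X(\nu_J,q_J,I(J))-U(J)$ is continuous and nonnegative on a compact set. Its zeros are the conditionally efficient distributions. Its value at $\hJ_n$ tends to zero in probability, which proves (i).

\textbf{Part (ii).} Fix $q\in\Delta(C)$, and let $\bc'$ be a nonrandom profile with $q_{\bc'}\to q$. By \eqref{eq: IR} and \eqref{eq: dev}, $X(\nu,q,I(J^*))\le U(J^*)$. Maximizing over $q$ gives $X(I(J^*))\le U(J^*)$. The reverse inequality holds by definition.

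\textbf{Part (iii).} Take the focal task to be trivial and fix $\varepsilon\in(0,1)$. By uniform continuity there is an $m$ with the following property. For all large $n$ there are profiles $\bc_1,\dots,\bc_m$ such that $\max_{j\le m}X(\nu',q_{\bc_j},R')\ge X(\nu',R')-\varepsilon$ for all $\nu'$ and $R'$. Fix an integer $H\ge m/\varepsilon$. For $m<j\le H$, let $\bc_j$ repeat one action that is optimal under the prior $\nu$.

Choose $r$ within $1$ of the infimum in \eqref{eq: radius} for the DM's experiment. Apply the following Markov kernel to the state and the signal $s$.
\begin{enumerate}[nosep]
\item Draw $j$ uniformly from $[H]=\{1,\dots,H\}$.
\item For each block, permute the set $\text{block}\times[H]$ so that, for every layer $L$ of $s$, the set $L\times[H]$ goes to $H|L|$ points with the largest values of $v_n(\bc_j,\bt)$. Call the new index $j'$.
\item Apply a uniformly random permutation $\tau$ of the tasks to $\bt$, and report the signal $(s,j',\tau)$.
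\end{enumerate}
As in lemma \ref{lem: sort}, the new state has the prior law, so this is an experiment. Under the product of the prior and $r$, the pair of state and index is uniform on each set $\text{block}\times[H]$ given $s$. The kernel therefore sends this product to the product of the prior and a law on $(s,j',\tau)$. By the defining property of a divergence, the cost rises by at most $1$.

Let the DM play $\bc_{j'}$ permuted by $\tau$, and keep her action in $E_n$. Condition on $(s,L)$. If $R>\varepsilon$, lemma \ref{lem: count}(ii) shows that she earns at least $X(\nu_T,R-\varepsilon)-2\varepsilon$ per background task. If $R\le\varepsilon$, she earns at least the average over $\text{block}\times[H]$, which is at least $X(0)-2\varepsilon\|v\|-\|v\|\,\|\nu_T-\nu\|_1$ per task. Use $o(n)$-optimality, let $n\to\infty$, and then let $\varepsilon\to0$. This gives $\E X(\nu_T,R)\le\E U(\hJ_n)+o(1)$.

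By \eqref{eq: IR}, the nonnegative variable $X(\nu_T,I(\hJ_n))-U(\hJ_n)$ tends to zero in mean. The compactness argument of part (i) completes the proof. \qed

\section{Proof of Theorem \ref{thm: focal}}
\label{app: focal}

By theorem \ref{thm: freq}(ii), $J^*$ is Shannon efficient. Write $q$ for its action marginal, $U^*=U(J^*)$, and $R^*=I(J^*)$. Since $J^*$ is interior, $R^*>0$ and every supergradient of $X$ at $R^*$ is positive. So $J^*$ is a Shannon solution at some $\kappa\in(0,\infty)$. By \eqref{eq: logit}, its log cross ratios are the numbers \eqref{eq: cross} divided by $\kappa$. One of these numbers is nonzero, so $\kappa$ is unique.

We first find the limits of $F$ and $G$. We then treat uniform focal priors, and finally general ones.

\subsection{The Limit of the Top Sets}

Let $\mathcal M$ be the group of integer matrices on $\Theta\times\operatorname{supp}q$ whose rows and columns sum to zero, and put $U(M)=\sum M(\theta,c)v(c,\theta)$. The group $U(\mathcal M)$ contains the numbers \eqref{eq: cross}. It is not cyclic, so it is dense in $\mathbb R$.

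By \eqref{eq: logit}, every $J$ with marginals $(\nu,q)$ satisfies
\begin{equation}
I(J)-R^*=\KL(J\Vert J^*)+\frac{U(J)-U^*}{\kappa}.
\label{eq: pyth}
\end{equation}
Pick $M_0\in\mathcal M$ with $U(M_0)>0$. As $J^*$ is positive on $\Theta\times\operatorname{supp}q$, the matrix $J^*+tM_0$ is a distribution with marginals $(\nu,q)$ for small $|t|$. By \eqref{eq: pyth}, its mutual information has derivative $U(M_0)/\kappa>0$ at $t=0$. Thus, arbitrarily close to $J^*$ and with the same marginals,
\begin{equation}
\text{there are $J^+$ with $U(J^+)>U^*$ and $J^-$ with $I(J^-)<R^*$.}
\label{eq: pm}
\end{equation}

For $x\in\mathbb R^\Omega$ define
\[
\psi(x)=\kappa\log\sum_\omega\mu(\omega)e^{x(\omega)/\kappa},
\qquad
g_x(\omega)=\mu(\omega)e^{(x(\omega)-\psi(x))/\kappa}.
\]
The distribution $g_x$ is the gradient of $\psi$ at $x$.

\begin{lemma}
\label{lem: bath}
Let $\mu$ be uniform. Take a nonrandom sequence of blocks, profiles $\bc$, and subsets $L$ of those blocks with $(\nu_T,q_\bc,R)\to(\nu,q,R^*)$. Then for every $x\in\mathbb R^\Omega$,
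\[
G(x,\bc,L)\to g_x
\qquad\text{and}\qquad
F(x,\bc,L)-F(0,\bc,L)\to\psi(x).
\]
\end{lemma}

Proof. Let $N_n(t)=\#\{\bt\in T:v_n(\bc,\bt)\ge t\}$.

\emph{Step 1. If $t_n/n\to U^*$, then for every real $y$,}
\begin{equation}
N_n(t_n+y)/N_n(t_n)\to e^{-y/\kappa}.
\label{eq: ratio}
\end{equation}
Round $J^+$ to a type with marginals $(\nu_T,q_\bc)$. For large $n$ its total payoff exceeds $t_n$. Since $J^+$ can be taken arbitrarily close to $J^*$, \eqref{eq: types} gives $N_n(t_n)\ge|T|e^{-nR^*-o(n)}$.

Fix an open neighborhood of $J^*$. There is $\zeta>0$ such that, for large $n$, every type outside it with marginals $(\nu_T,q_\bc)$ and $nU\ge t_n$ has $I\ge R^*+\zeta$. Otherwise a limit point $J\ne J^*$ would have marginals $(\nu,q)$, $U(J)\ge U^*$, and $I(J)\le R^*$, contradicting \eqref{eq: pyth}. Hence all but a vanishing fraction of the sequences counted by $N_n(t_n)$ have types within $o(1)$ of $J^*$.

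Fix $M\in\mathcal M$. For each of these types $J$, the matrix $J+M/n$ is a type with the same marginals, and its total payoff is larger by $U(M)$. By the exact formula in \eqref{eq: types}, the number of sequences is multiplied by
\[
\prod_{\theta,c}\frac{(nJ(\theta,c))!}{(nJ(\theta,c)+M(\theta,c))!}
=(1+o(1))\prod_{\theta,c}J^*(\theta,c)^{-M(\theta,c)}
=(1+o(1))\,e^{-U(M)/\kappa},
\]
uniformly over these types. The products run over $\Theta\times\operatorname{supp}q$, and we used \eqref{eq: logit} and the zero row and column sums of $M$. The map $J\mapsto J+M/n$ is injective, so
\[
\liminf N_n(t_n+U(M))/N_n(t_n)\ge e^{-U(M)/\kappa}.
\]
Applying this to $-M$ and the thresholds $t_n+U(M)$ gives the matching upper bound. So \eqref{eq: ratio} holds on the dense set $U(\mathcal M)$. As $N_n$ is monotone, it holds for all $y$.

\emph{Step 2. The threshold of the top set.} Let $t_n$ be the least value of $x(\omega)+v_n(\bc,\bt)$ on the top set, and let $k_n(\omega)$ be the number of its points with focal state $\omega$. Then $\sum_\omega k_n(\omega)=|L|=|T|e^{-nR^*+o(n)}$, and for every $\delta>0$,
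\begin{equation}
N_n(t_n-x(\omega)+\delta)\le k_n(\omega)\le N_n(t_n-x(\omega)).
\label{eq: sandwich}
\end{equation}
Fix $\varepsilon>0$. By \eqref{eq: pyth}, compactness, and \eqref{eq: types},
\[
N_n\big(n(U^*+\varepsilon)\big)\le|T|e^{-n(R^*+\varepsilon/\kappa)+o(n)}.
\]
Rounding a $J^-$ with $U(J^-)>U^*-\varepsilon$ gives
\[
N_n\big(n(U^*-\varepsilon)\big)\ge|T|e^{-nI(J^-)-o(n)}.
\]
The first count is exponentially smaller than $|L|$ and the second is exponentially larger. By \eqref{eq: sandwich}, $t_n/n\to U^*$.

\emph{Step 3.} By \eqref{eq: ratio} and \eqref{eq: sandwich}, letting $\delta\to0$, we have $k_n(\omega)/N_n(t_n)\to e^{x(\omega)/\kappa}$. Thus $G(x,\bc,L)\to g_x$. Since $G$ is a subgradient of $F$, bounded convergence gives
\[
F(x,\bc,L)-F(0,\bc,L)=\int_0^1\langle G(tx,\bc,L),x\rangle\,dt\ \to\ \int_0^1\langle g_{tx},x\rangle\,dt=\psi(x).
\]
\qed

\subsection{Uniform Focal Priors}

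\begin{lemma}
\label{lem: uniform}
Let $\mu$ be uniform and let each $K_n$ be label-free. Take $(\varepsilon+o(1))$-optimal strategies, where $\varepsilon\ge0$ is fixed. Suppose that $\hJ_n\to J^*$ in probability and that the focal choice distributions converge to $Q$. Then $U(Q)-\kappa I(Q)\ge V_\kappa(D)-\varepsilon$.
\end{lemma}

Proof. By \eqref{eq: gaps}, $X(\nu,q,R)\to U^*$ in probability. The function $X(\nu,q,\cdot)$ is concave and nondecreasing, equals $U^*$ at $R^*$, and by \eqref{eq: pm} takes larger values. It is therefore strictly increasing near $R^*$, and $R\to R^*$ in probability. So $(\nu_T,q_\bc,R)\to(\nu,q,R^*)$ in probability.

Lemma \ref{lem: bath} holds along every nonrandom sequence. Its conclusions therefore hold in probability for the DM's random $(\bc,L)$, for each fixed $x$. The quantities involved are bounded, so the conclusions also hold in mean. Put $F_0=\E F(0,\bc,L)$, which depends on $n$.

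\emph{Step 1. An upper bound on the DM's payoff.} Fix a vector $x_a\in\mathbb R^\Omega$ for each $a\in A$. The signal determines $a$ and $\bc$. By \eqref{eq: layer} and the maximality of the top set,
\[
\E\big[x_a(\omega)+v_n(\bc,\bt)\big]\le\E F(x_a,\bc,L)=F_0+\E\,\psi(x_a)+o(1).
\]
Let $\gamma^a$ denote the posteriors of $Q$ and $Q(a)$ its action probabilities. Then
\[
\limsup\big(\E v_n(\bc,\bt)-F_0\big)\le\sum_aQ(a)\big[\psi(x_a)-\langle\gamma^a,x_a\rangle\big].
\]
Take $x_a=\kappa\log(\gamma^a/\mu+\delta)$ for the actions used by $Q$, and let $\delta\to0$. The right side tends to $-\kappa I(Q)$. The DM's expected payoff from the focal and background tasks is therefore at most
\begin{equation}
F_0+U(Q)-\kappa I(Q)+o(1).
\label{eq: upper}
\end{equation}

\emph{Step 2. A feasible alternative.} Let $Q'$ be any full-support choice distribution for $D$ with state marginal $\mu$. Let $p$ be its action marginal and $\tilde\gamma^a$ its posteriors. Now set $x_a=\kappa\log(\tilde\gamma^a/\mu)$, so that $\psi(x_a)=0$ and $g_{x_a}=\tilde\gamma^a$. We would like to draw $a'$ from $p$, keep $\bc'=\bc$, and use the $x_{a'}$-move on every block. This makes the focal state only approximately uniform on each block, so we add a small correction.

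Let $y_\omega\in\mathbb R^\Omega$ be the indicator of $\omega$. For each block define
\[
\bar G=\sum_ap(a)\,\E\big[G(x_a,\bc,L)\mid\text{block}\big],
\qquad
\bar G_\omega=\E\big[G(y_\omega,\bc,L)\mid\text{block}\big].
\]
Conditional expectation preserves convergence in mean. So, evaluated at the random block, $\bar G\to\sum_ap(a)\tilde\gamma^a=\mu$ and $\bar G_\omega\to g_{y_\omega}$ in probability. The points $g_{y_\omega}$ are affinely independent and their average is $\mu$. Thus $\mu$ lies in the interior of their convex hull, relative to $\Delta(\Omega)$.

Fix $\zeta\in(0,1)$. On a set of blocks whose probability tends to one, the point $\mu+\frac{1-\zeta}{\zeta}(\mu-\bar G)$ lies in the convex hull of the $\bar G_\omega$. Each such block has a probability vector $(h_\omega)$ with
\begin{equation}
(1-\zeta)\bar G+\zeta\sum_\omega h_\omega\bar G_\omega=\mu.
\label{eq: balance}
\end{equation}
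Draw $a'$ from $p$, independently of the signal. On each of these blocks, independently of $s$ and $a'$, use the $y_\omega$-move with probability $\zeta h_\omega$, and otherwise use the $x_{a'}$-move. On the remaining blocks use the neutral move. By \eqref{eq: balance} the new focal state is exactly uniform on every block, so lemma \ref{lem: sort} applies.

Under an $x$-move, the conditional payoff from the focal and background tasks exceeds $F(0,\bc,L)$ by
\[
F(x,\bc,L)-F(0,\bc,L)+\big\langle G(x,\bc,L),\,u(a',\cdot)-x\big\rangle .
\]
For $x=x_{a'}$ this is bounded and converges in mean to $\langle\tilde\gamma^{a'},u(a',\cdot)\rangle-\kappa\KL(\tilde\gamma^{a'}\Vert\mu)$, whose average under $p$ is $U(Q')-\kappa I(Q')$. For $x=y_\omega$, and for the neutral move, the excess is at least $-\|u\|-1$. The alternative therefore earns at least
\begin{equation}
F_0+(1-\zeta)\big[U(Q')-\kappa I(Q')\big]-\zeta(\|u\|+1)-o(1).
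\label{eq: lower}
\end{equation}

\emph{Step 3.} The alternative costs no more than the original and earns the same in $E_n$. So \eqref{eq: lower} exceeds \eqref{eq: upper} by at most $\varepsilon+o(1)$. Cancel $F_0$, let $n\to\infty$, and then let $\zeta\to0$. This gives $U(Q)-\kappa I(Q)\ge U(Q')-\kappa I(Q')-\varepsilon$. By continuity, the supremum of $U(Q')-\kappa I(Q')$ over full-support $Q'$ is $V_\kappa(D)$. \qed

Applying lemma \ref{lem: uniform} with $\varepsilon=0$ along convergent subsequences proves the theorem for uniform $\mu$.

\subsection{General Focal Priors}

Now let each $K_n$ be invariant as well, and pass to a subsequence along which the focal choice distributions converge to $Q$. Fix $\delta>0$. Choose a finite set $\Omega'$, a map $f\colon\Omega'\to\Omega$, and a coupling of $\omega\sim\mu$ with a uniform $\omega'\in\Omega'$ such that $\Pr(f(\omega')\ne\omega)\le\delta$. Let $D'$ have the uniform prior on $\Omega'$ and payoffs $u(a,f(\omega'))$.

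The coupling gives kernels from $\omega$ to $\omega'$ and back. Applied to the focal coordinate alone, they carry strategies from the problem with focal task $D$ to the one with focal task $D'$ and back. Neither kernel raises the cost, by invariance. Each changes the expected payoff by at most $2\delta\|u\|$ and leaves the law of $\hJ_n$ unchanged. The DM's strategies therefore become $(4\delta\|u\|+o(1))$-optimal with focal task $D'$. The same kernels show that $V_\kappa(D')\ge V_\kappa(D)-2\delta\|u\|$.

Let $Q''$ be a limit point of the resulting choice distributions on $\Omega'\times A$, and let $Q^\delta$ be its image under $f$. Then $U(Q^\delta)=U(Q'')$ and $I(Q^\delta)\le I(Q'')$. By lemma \ref{lem: uniform},
\[
U(Q^\delta)-\kappa I(Q^\delta)\ge V_\kappa(D)-6\delta\|u\|.
\]
The distribution $Q^\delta$ is within $\delta$ of $Q$ in total variation. Letting $\delta\to0$ gives $U(Q)-\kappa I(Q)\ge V_\kappa(D)$, so $Q$ is a Shannon solution. \qed

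\section{Proofs of Propositions \ref{prop: alpha} and \ref{prop: csiszar}}
\label{app: families}

We use the rate-distortion theorem (\citealp{shannon1959}; \citealp[Chapter 10]{cover2006}) in the following form. For every $R\ge0$, every $\varepsilon>0$, and all large $n$, there is a map from $\Theta^n$ to $C^n$ that takes at most $e^{n(R+\varepsilon)}$ values and has expected payoff at least $n(X(R)-\varepsilon)$. We call such a map a \emph{code}. The focal payoff is bounded, so it does not affect terms of order $n$.

\subsection{Proof of Proposition \ref{prop: alpha}}

\textbf{Part (i).} Taking $r$ uniform in \eqref{eq: radius} shows that $I_\alpha\le\log|S|$. Codes with $R=I(J^*)$ therefore achieve a net payoff of at least $nV_\kappa(B)-o(n)$.

The R\'enyi divergence is nondecreasing in its order, so $I_\alpha\ge I_1$. Also $I_1\ge\mathsf H(\bt)-\mathsf H(\bt\mid\bc)$, where $\mathsf H$ is entropy. We have $\mathsf H(\bt)\ge\E\log|T|$, and \eqref{eq: types} gives
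\[
\mathsf H(\bt\mid\bc)\le\mathsf H(\hJ_n)+\mathsf H(\bt\mid\bc,\hJ_n)\le\E\log|T|-n\,\E I(\hJ_n)+O(\log n).
\]
So the DM's cost is at least $\kappa n\,\E I(\hJ_n)-O(\log n)$, and near-optimality gives
\[
\E\big[U(\hJ_n)-\kappa I(\hJ_n)\big]\ge V_\kappa(B)-o(1).
\]
Any weak limit of the law of $\hJ_n$ is supported on distributions with state marginal $\nu$. On that set $U-\kappa I\le V_\kappa(B)$, with equality only at $J^*$. Hence $\hJ_n\to J^*$ in probability.

Suppose that $J^*$ is non-lattice. By \eqref{eq: logit} it is not a product, so $U(J^*)\ge U^{\min}+\kappa I(J^*)>U^{\min}$. The perturbation $J^*+tM_0$ of appendix \ref{app: focal} shows that $U(J^*)<U^{\max}$. So theorem \ref{thm: focal} applies, and its unique price is $\kappa$.

\textbf{Part (ii).} Reveal the whole state with probability $1-1/n$, and otherwise send a blank signal. The blank signal contributes $1/n$ to the sum in \eqref{eq: sibson}, so the cost is at most $\frac{\kappa\alpha}{1-\alpha}\log n$. Hence $\E U(\hJ_n)\to U^{\max}$. The variable $U(\hJ_n)$ is at most $\frac1n\sum_i\max_cv(c,\theta_i)$, which has mean $U^{\max}$ and tends to $U^{\max}$ in probability. The claim follows. \qed

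\subsection{Proof of Proposition \ref{prop: csiszar}}

Here $U$ and $X$ refer to the unscaled task $B$. Scaling payoffs does not change the Shannon efficient set. Define
\[
\ell_n(y)=\frac{\phi_n(e^{ny})}{n\,e^{ny}}\quad(0\le y\le\infty),
\qquad
W_n(\pi)=\sup_{y}\big[\pi X(y)-\ell_n(y)\big],
\]
where $\ell_n(\infty)$ is the limit. The function $\ell_n$ is nondecreasing and $\ell_n(0)=0$. The functions $W_n$ are convex and $\|v\|$-Lipschitz, with $W_n(0)=0$. Along a further subsequence they converge pointwise to a convex function $W$. Fix $\pi>0$ at which $W$ is differentiable. This excludes only countably many values.

\emph{The optimal net payoff is at least $nW_n(\pi)-o(n)$.} Fix $\varepsilon\in(0,1)$. Apply the rate-distortion theorem on a finite grid of rates, and use a constant map for rates near zero. For large $n$ and every $y\ge0$ we obtain a code with $m\le e^{ny}$ values and unscaled payoff at least $n(X(y)-\varepsilon)$. With probability $\varepsilon$, replace its output by a uniformly drawn one. This changes the payoff by $O(\varepsilon n)$.

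With $r$ uniform, the likelihood ratio $P/r$ equals $\varepsilon$ except on a set of reference probability $1/m$, where it lies in $[1,m]$. The cost is thus at most $\phi_n(\varepsilon)+\phi_n(m)/m\le o(n)+n\ell_n(y)$. Optimizing over $y$ and letting $\varepsilon\to0$ proves the claim.

\emph{The DM's strategy.} Choose $r$ within $1$ of the infimum in \eqref{eq: radius}. Let $Y$ be $1/n$ times the positive part of $\log(P/r)$, evaluated at the realized state and signal. Dropping the terms with $P<r$ from the divergence shows that the cost is at least $n\E\ell_n(Y)-1$.

By \eqref{eq: types}, the event $\hJ_n=J$ has probability at most $e^{-nI(J)+O(\log n)}$ under the product of the prior and $r$. Its intersection with $\{Y<I(J)-n^{-1/2}\}$ therefore has true probability at most $e^{-\sqrt n+O(\log n)}$. Summing over types gives $(I(\hJ_n)-Y)^+\to0$ in probability. Since $U(\hJ_n)\le X(\nu_T,I(\hJ_n))$ and $\nu_T\to\nu$, it follows that $\E(U(\hJ_n)-X(Y))^+\to0$. By near-optimality,
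\[
W_n(\pi)-o(1)\le\E\big[\pi U(\hJ_n)-\ell_n(Y)\big]\le\E\big[\pi X(Y)-\ell_n(Y)\big]+o(1)\le W_n(\pi)+o(1).
\]
Hence both $U(\hJ_n)-X(Y)$ and the nonnegative variable $Z_n=W_n(\pi)-\pi X(Y)+\ell_n(Y)$ tend to zero in probability. For every $\pi'>0$, the definition of $W_n$ gives
\[
(\pi'-\pi)X(Y)\le W_n(\pi')-W_n(\pi)+Z_n.
\]
Taking $\pi'$ close to $\pi$ on either side shows that $X(Y)$, and hence $U(\hJ_n)$, converges in probability to $W'(\pi)$. This constant does not depend on the focal task or on the strategies. The last claim of the proposition follows from theorem \ref{thm: freq}(iii) and compactness. \qed

\end{document}
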